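# The Exact Worst-Case Exponent for Undoing Part of Random Noise Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) adds hidden Gaussian noise to every query. We determine the exponential rate of the number of queries an adaptive attacker needs to cancel part of this noise. Let $\nu$ be the deployed noise level and let $\tau<\nu$, with $s=\tau^2/\nu^2$ bounded away from zero. We give an explicit function $E(s)$ such that, for worst-case bounded models on $\mathbb R^d$, estimating the mean response at level $\tau$ to constant accuracy takes $\exp((1+o(1))\,dE(s))$ queries at level $\nu$, as $dE(s)\to\infty$.

The same exponent governs attacks. We construct Lipschitz models on which $O(d^3)$ queries find an adversarial example at level $\tau$, while every attacker needs $\exp((1-o(1))\,dE(s))$ queries at level $\nu$. Conversely, on a model with $K$ possible responses, any $Q$-query attack at level $\tau$ can be simulated at level $\nu$ with query overhead $\exp((1+o(1))\,dE(s))$, provided $\log(QK)=o(dE(s))$. Queries may lie anywhere in $\mathbb R^d$, and computation is unrestricted.

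## 1 Introduction

A deployed classifier can be attacked by anyone who can query it. Qin, Fan, Zha and Wu [1] study a very cheap countermeasure, *Random Noise Defense* (RND). A query $x$ is answered by $f(x+\nu v)$, where $v$ is a fresh standard Gaussian vector that the attacker does not see.

Two messages of [1] motivate this work. The first is that averaging repeated queries, known as Expectation Over Transformation (EOT) [2], cannot fully undo the noise. The second is that more noise gives more protection, which leads the authors to fine-tune the model and raise the noise level from $0.02$ to $0.05$. The supporting theorems are upper bounds for particular attacks. They do not say how much noise a better attacker could remove, or how much the extra noise can be worth.

Both questions reduce to the cost of imitating noise level $\tau$ by queries at level $\nu>\tau$. At a fixed finite-difference step, the iteration bound of [1] changes by a factor of at most $\nu^2/\tau^2$ between these levels. We show that the cost of finding an adversarial example can change by a factor exponential in the dimension, and we find the exact exponent.

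Let $s=\tau^2/\nu^2$ be bounded away from zero and put $N=dE(s)$, with $E$ as in Definition 1. Our contributions are as follows.

- **Removing noise.** For worst-case bounded models, the optimal number of queries for estimating the mean response at level $\tau$ to constant accuracy is $\exp(N+O(N^{2/3}+1))$ (Theorem 1). A non-adaptive version of EOT with signed weights attains this.
- **A limit on the value of extra noise.** On models with $K$ possible responses, every $Q$-query attack at level $\tau$ can be simulated at level $\nu$. The overhead is $\exp((1+o(1))N)$ if $\log(QK)=o(N)$ (Theorem 2).
- **Models that reach the limit.** For large $N$ and an $\ell_2$ budget of order $(\nu-\tau)\sqrt d$, we construct Lipschitz models that fall to $O(d^3)$ queries at level $\tau$ and resist $\exp(N-O(N^{2/3}))$ queries at level $\nu$. The same adversarial examples work at both levels (Theorem 3).

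## 2 Related Work

**Randomized Defenses.** Byun et al. [3] also study small input noise and evaluate it against averaging attacks. Qin et al. [1] bound the convergence of zeroth-order descent, with and without EOT, and the probability that noise reverses a comparison. Related analyses treat output noise [4], feature noise [5] and per-query switching [6]. They concern specified estimators or search steps. Lucas et al. [7] show that randomness can help an attacker who simply resubmits an input. Our lower bound covers that strategy. Głuch and Urbanke [8] prove query lower bounds for attacks and consider hidden spherical caps, a device we also use. To our knowledge, no earlier work determines the cost of simulating one level of input noise from another.

**Indirect Estimation.** Unobserved noise added to a chosen input is called Berkson error in statistics, where it is usually studied in fixed dimension [9]. The duality between linear estimators and two-point lower bounds is due to Donoho and Liu [10]. Polyanskiy and Wu [11] develop it and evaluate the resulting extremal problems by complex analysis. We follow that plan. Sampling from a signed combination of noisy experiments is also used in quantum error mitigation [12]. Our stability estimate applies the classical two-constants argument along an analytic disc, in the spirit of Poletsky [13]. The new ingredients are the extremal disc for this problem and a matching test function, which together give the exponent at every fixed ratio $\tau/\nu$.

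## 3 Preliminaries

### 3.1 Score-based Attacks under RND

A *model* is a measurable function $f:\mathbb R^d\to\mathbb R$. As in [1], we read it as a margin loss, so that $f<0$ means misclassification. At *level* $\nu$, a query $x$ returns $f(x+\nu v)$ with a fresh, hidden $v\sim\mathcal N(0,I_d)$.

An *attack* is any randomized algorithm that chooses queries adaptively in $\mathbb R^d$ and then gives an output. It knows $d$ and the noise levels. We count only queries.

### 3.2 Noise Reduction

Write $f_\nu(x)=\mathbb E f(x+\nu v)$. EOT at a point $x$ converges to $f_\nu(x)$. To see the model with less noise, the attacker must estimate $f_\tau(x)$.

For $0<\epsilon<1/2$, let $Q_\epsilon(d,\tau,\nu)$ be the least number of level-$\nu$ queries with which some algorithm estimates $f_\tau(0)$ within $\epsilon$, with probability at least $2/3$, for every $f:\mathbb R^d\to[0,1]$.

**Notations.** Fix $s_0\in(0,1)$. Throughout, $s=\tau^2/\nu^2\in[s_0,1)$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $s_0$ and may change between lines. A constant $C_\epsilon$ may also depend on $\epsilon$.

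## 4 The Query Cost of Undoing RND

### 4.1 The Exponent

**Definition 1.** For $b>0$ and $0<s<1$, let
$$
\ell(y)=\frac1\pi\log\left|\frac{1+y}{1-y}\right|,\qquad Y(y)=\frac by+\ell(y),\qquad J(b)=\int_0^1\frac{\log(1+Y(y)^{-2})}{2y^2}\,dy,
$$
$$
E(s)=\sup_{b>0}\left\{\frac{\pi(1-s)}{2b}-J(b)\right\},\qquad N=dE(s).
$$

**Proposition 1.** *The function $E$ is finite, convex and decreasing on $(0,1)$, and $E(s)\ge\pi^2(1-s)^2/8$. Moreover, $E(s)\sim\pi^2(1-s)^2/8$ as $s\to1$, and $E(s)\sim1/s$ as $s\to0$.*

All proofs are in the supplementary materials.

### 4.2 Theoretical Analysis of Noise Reduction

**Theorem 1.** *For all $d\ge1$, $s\in[s_0,1)$ and $\epsilon\in(0,1/2)$,*
$$
N-C_\epsilon(N^{2/3}+1)\le\log Q_\epsilon(d,\tau,\nu)\le N+C_\epsilon(N^{1/2}+1).
$$
*The upper bound is attained non-adaptively. The lower bound holds already for models with values in $\{0,1\}$.*

**Remark 1.** The leading term does not depend on $\epsilon$. Accuracy $0.49$ and accuracy $0.01$ have the same exponent.

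**EOT with Signed Weights:** The estimator uses offsets $u_j$ and real weights $w_j$, independent of $f$, such that $f_\tau(x)\approx\sum_jw_jf_\nu(x+u_j)$. It draws $j$ with probability proportional to $|w_j|$ and queries $x+u_j$. It multiplies the response by $\operatorname{sign}(w_j)\|w\|_1$, then repeats and averages. Ordinary EOT has one offset, $0$, with weight $1$.

### 4.3 Theoretical Analysis of General Adaptive Attacks

**Theorem 2.** *Suppose the model takes values in a known set of size $K$. Let $\mathcal A$ be a $Q$-query attack at level $\tau$, let $\epsilon\in(0,1/2)$, and put $\Lambda=\log(2QK/\epsilon)$. There is an algorithm that makes at most*
$$
Q\exp\big(N+C\sqrt{N\Lambda}+C\Lambda\big)
$$
*queries at level $\nu$ and, for every such model, reproduces the law of the transcript and output of $\mathcal A$ within total variation distance $\epsilon$.*

This covers decision-based attacks and scores of finite precision. The simulator finds whatever $\mathcal A$ finds. Whether that point also fools the model at level $\nu$ depends on the model. In the next theorem it does.

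### 4.4 Models on Which Extra Noise Has the Largest Effect

**Theorem 3.** *If $N$ exceeds a constant depending on $s_0$, there are a radius $R\asymp(\nu-\tau)\sqrt d$ and $O(\sqrt d/\nu)$-Lipschitz models $f_\theta:\mathbb R^d\to[-2,2]$, indexed by unit vectors $\theta\in\mathbb R^{d-1}$, with the following properties.*

1. *At either noise level, the response at the clean input $0$ is at least $1$ with probability at least $0.99$.*
2. *One non-adaptive attack makes $O(d^3)$ queries at level $\tau$ and, for every $\theta$, finds with probability at least $0.99$ a point $\hat x$ of the following kind: $\|\hat x\|\le R$, and at either noise level the response at $\hat x$ is at most $-1$ with probability at least $0.99$.*
3. *Let $\theta$ be uniform, and let any attack make at most $\exp(N-CN^{2/3})$ queries at level $\nu$. With probability at least $0.9$, all its responses are positive and its output $\hat x\in\mathbb R^d$ satisfies $\Pr_v[f_\theta(\hat x+\nu v)<0]\le0.05$.*

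*Properties 1–3 remain true if responses are rounded down to multiples of $1/2$.*

**The Value of a Larger $\nu$:** The rounded models have $K\le9$. Hence Theorems 2 and 3 match in the exponent whenever $N/\log d\to\infty$, in particular for every fixed ratio $\tau/\nu$ as $d\to\infty$. The two levels used in [1] give $\nu^2/\tau^2=6.25$, whereas $E(0.16)>0.87$.

**When Two Levels Are Equivalent:** Among models with polynomially many responses, all polynomial-query attacks at level $\tau$ can be simulated with polynomially many queries at level $\nu$ if and only if $1-\tau/\nu=O(\sqrt{\log d/d})$. This follows from Theorems 2 and 3 because $N\asymp d(1-s)^2$.

### 4.5 Discussion and Limitations

Theorem 3 does not contradict [1], whose convergence bounds concern stationary points of a smoothed loss. Such points need not be adversarial.

The hard models are constructed, and we make no claim that trained networks behave like them. They satisfy the Lipschitz assumption of [1], with a constant of order $\sqrt d/\nu$ for margin $1$. We do not assert a Lipschitz gradient. Inputs are not clipped to a pixel range, and the attacks may query outside the perturbation ball. The weights $w_j$ come from a separation argument, so we give no bound on running time.

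## 5 Conclusion

In the worst case, imitating noise level $\tau$ from level $\nu$ costs $\exp((1+o(1))\,dE(\tau^2/\nu^2))$ queries, when the ratio is bounded away from zero and this exponent diverges. For finite-precision scores and attacks of moderate size, it is also the largest overhead that the extra noise can force. Whether training can realize part of this gain remains open.

# Supplementary Materials

By scaling, take $\nu=1$. Put
$$
n=d/2,\qquad\gamma=1-s,\qquad\beta=1/b,\qquad P_tg(x)=\mathbb Eg(x+\sqrt t\,v).
$$
Let $\mathbb H=\{\operatorname{Re}\zeta>0\}$. We use three classical facts about a half-plane [14, Chapters I–III].

- **(F1)** A harmonic function that is bounded above, and has nonpositive boundary values at all but finitely many points, is nonpositive.
- **(F2)** If $G$ is bounded and holomorphic, $\log|G|$ is at most the Poisson integral of its boundary values. If $G$ is holomorphic with positive real part, bounded or not, equality holds.
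- **(F3)** The Cauchy integral of a compactly supported Dini-continuous function extends continuously to the closed half-plane.

## A Proof of Proposition 1

On $(-1,1)$ define the even functions
$$
\lambda=\tfrac12\log(1+Y^{-2}),\qquad k=\frac1{yY(1+Y^2)},
$$
and extend them by zero. Since $1/Y=\beta y/(1+\beta y\ell)$, we have $0\le\lambda\le\beta^2y^2/2$ and $0\le k\le\beta^3y^2$.

Thus $J(b)\le\beta^2/2$. Taking $\beta=\pi\gamma/2$ gives $E(s)\ge\pi^2\gamma^2/8$.

To treat $b\to0$, put $p=b+y\ell$ and write
$$
2\lambda=\log\Big(1+\frac{y^2}{b^2}\Big)+\log\frac{p^2+y^2}{b^2+y^2}-2\log\Big(1+\frac{y\ell}b\Big).
$$
Integrate against $dy/(2y^2)$ on $(0,1)$, using $\int_0^\infty u^{-2}\log(1+\alpha u^2)\,du=\pi\sqrt\alpha$.

- The first term gives $\pi\beta/2+O(\log\beta)$.
- The second lies between $0$ and $(2by\ell+y^2\ell^2)/(b^2+y^2)$, and gives $O(1)$.
- The third gives $-(1+o(1))\sqrt{2\pi\beta}$. On $y\le1/2$, substitute $y=\sqrt b\,u$ and use dominated convergence, with $\ell(y)\le y$ and $\ell'(0)=2/\pi$. The range $y>1/2$ contributes $O(\log\beta)$.

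The expression maximized in Definition 1 is therefore $(1+o(1))\sqrt{2\pi\beta}-\pi s\beta/2$ as $\beta\to\infty$, with $o(1)$ independent of $s$. It is bounded for bounded $\beta$. So $E$ is finite and $E(s)\sim1/s$ as $s\to0$. As a supremum of decreasing affine functions, $E$ is convex and decreasing.

For $s\ge s_0/2$, the expression is negative once $\beta$ exceeds a constant $\beta_0$. For $\beta\le\beta_0$, restricting the integral to $y\le1/2$ gives $J(b)\ge c\beta^2$. Also $J(b)\ge\beta^2/2-C\beta^3$, by $Y^{-2}\ge\beta^2y^2(1-2\beta\ell)$ and $\log(1+u)\ge u-u^2/2$. Hence the supremum is attained with $\pi\gamma/4\le\beta\le C\gamma$, and $E(s)\le\pi^2\gamma^2/8+C\gamma^3$. ∎

Differentiation gives $J'(b)=-\int_0^1k\,y^{-2}dy$. So for $s\in[s_0/2,1)$, a maximizer $b$ satisfies
$$
\beta\le\beta_0,\qquad\beta\asymp\gamma,\qquad E(s)\asymp\gamma^2,\qquad1-s=\frac{2b^2}\pi\int_0^1\frac{k(y)}{y^2}\,dy.\tag{1}
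$$

## B The Extremal Disc

Fix $b\ge1/\beta_0$. On $\mathbb H$ define
$$
a(\zeta)=\frac2\pi\arctan\zeta,\qquad Z=a-\frac b\zeta,\qquad\sigma=\frac1Z.
$$
The function $\operatorname{Re}a$ is the Poisson integral of $\mathbf 1_{|y|>1}$. Thus $\operatorname{Re}Z<1$ in $\mathbb H$, and on the boundary
$$
Z(iy)=\mathbf 1_{|y|>1}+iY(y).\tag{2}
$$
We have $\operatorname{Im}Z>0$ in the open first quadrant and $Z'>0$ on $(0,\infty)$, where $Z$ runs from $-\infty$ to $1$. So $Z$ has exactly one zero $\zeta_0$ in $\mathbb H$, which is simple and positive.

For even $\phi$, put
$$
S[\phi](\zeta)=\frac1\pi\int_{-1}^1\frac{\phi(y)}{\zeta-iy}\,dy=\frac2\pi\int_0^1\frac{\zeta\,\phi(y)}{\zeta^2+y^2}\,dy.
$$
Its real part is the Poisson integral of $\phi\mathbf 1_{|y|<1}$. Let $A=S[\lambda]$ and $B=S[k]$.

**Lemma 1.** *There is a constant $r>0$ such that $\sigma,A,B$ extend holomorphically to $|\zeta|\le r$, with real Taylor coefficients, and vanish at $0$. On this disc,*
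$$
|\sigma|\le\min(1/2,C\beta),\qquad|A|\le C\beta^2,\qquad|B|\le C\beta^3.
$$
*Moreover, $\sigma'(0)=-\beta$, $A'(0)=\frac2\pi J(b)$ and $B'(0)=\frac2\pi\int_0^1k\,y^{-2}dy$.*

*Proof.* Since $\sigma=-\beta\zeta/(1-\beta\zeta a)$, we can choose $r<1/4$ so that $|\sigma|\le2\beta|\zeta|\le1/2$ on $|\zeta|\le3r$. At $\zeta=iy$ with $|y|<1$,
$$
\lambda=\tfrac12\log(1-\sigma^2),\qquad k=\frac{\sigma^3}{\zeta(1-\sigma^2)}.
$$
These expressions are holomorphic on that disc and are $O(\beta^2)$ and $O(\beta^3)$. In the Cauchy integrals for $A$ and $B$, replace the segment $[-2ri,2ri]$ by the left semicircle. This preserves the values on $\mathbb H$ and gives the extensions and bounds. The derivatives follow by letting $\zeta\downarrow0$ in $S[\phi](\zeta)/\zeta$. ∎

Define
$$
q=(1-Z)\zeta B,\qquad W=\frac1{Z-1}-\zeta B=\frac{1+q}{Z-1},\qquad T=Z-\frac1W=1-\frac{(1-Z)q}{1+q}.\tag{3}
$$

**Lemma 2.** *In $\mathbb H$, $\operatorname{Re}W<0$ and $\operatorname{Re}T\ge0$. Both functions extend continuously to each $iy$ with $y\notin\{0,\pm1\}$. There, with $j=\mathbf 1_{|y|>1}$,*
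$$
\operatorname{Re}(T-j)>0,\qquad\frac{|T-j|}{\operatorname{Re}(T-j)}=|YW|.\tag{4}
$$

*Proof.* The function $k$ is smooth except at $\pm1$, where its modulus of continuity is $O(\log^{-3}(1/h))$. By (F3), $B$ is continuous on the closed half-plane. So is $W$, because $Z\ne1$ there and $|Z|\to\infty$ at $0$ and $\pm i$. Also $\zeta B$ is bounded. By conjugate symmetry it suffices to consider $y>0$.

*Step 1: boundary values.* For $y>1$,
$$
W(iy)=-\frac iY-\frac2\pi\int_0^1\frac{y^2k(u)}{y^2-u^2}\,du.
$$
So $\operatorname{Re}W(iy)<0$, and letting $y\downarrow1$ shows that $W(i)$ is real and negative. For $y<1$,
$$
\operatorname{Im}W(iy)=-\frac Y{1+Y^2}-yk=-\frac1Y.
$$
Thus $\operatorname{Im}W=-1/Y$ in both ranges.

*Step 2: the sign of $\operatorname{Re}W(iy)$ for $y<1$.* Regard $V=(W-\sigma)/\zeta^2$ as a function of $\omega=\zeta^2$ in the upper half-plane. It is continuous at $0$, since $W-\sigma=\sigma^2/(1-\sigma)-\zeta B$. It tends to $0$ at infinity, since $1-Z\sim(b+2/\pi)/\zeta$. Its only singularity on the closed half-plane is a simple pole at $\omega_0=\zeta_0^2$. The principal part is $\alpha/(\omega_0-\omega)$, with $\alpha>0$ because $Z'(\zeta_0)>0$.

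The function $V$ is real on $[-1,\infty)\setminus\{\omega_0\}$. At $\omega=-y^2<-1$,
$$
\operatorname{Im}V=\frac1{y^2Y(1+Y^2)}>0.
$$
By (F1), $V-\alpha/(\omega_0-\omega)$ has nonnegative imaginary part. It is real on $(-1,0)$, so by reflection its derivative there is nonnegative. Hence $V$ is nondecreasing on $[-1,0]$. Since $V(-1)=-W(i)>0$, for $0<y<1$ we get
$$
\operatorname{Re}W(iy)=-y^2V(-y^2)<0.
$$

*Step 3: conclusion.* The function $\operatorname{Re}W$ is bounded above, as $\operatorname{Re}\frac1{Z-1}<0$. By (F1) and the strong maximum principle, it is negative in $\mathbb H$. In particular $T$ is holomorphic there.

On the boundary, $T-j=iY-1/W$, so $\operatorname{Re}(T-j)=|\operatorname{Re}W|/|W|^2$. Step 1 gives $iYW-1=iY\operatorname{Re}W$, so $|T-j|=|Y\operatorname{Re}W|/|W|$. This proves (4).

Finally, $T$ is bounded near $0$ by (3) and Lemma 1, and $\operatorname{Re}T\ge-b/|\zeta|$ everywhere. So (F1) gives $\operatorname{Re}T\ge0$. ∎

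## C Proofs of the Upper Bounds

**Lemma 3.** *For every $\Lambda>0$ there is $\delta>0$ with*
$$
\log(1/\delta)\le N/2+C\sqrt{N\Lambda}+C\Lambda
$$
*such that $\|g\|_\infty\le1$ and $\|P_1g\|_\infty\le\delta$ imply $|P_sg(0)|\le e^{-\Lambda}$.*

*Proof.* The function
$$
h(t)=P_tg(0)=(2\pi t)^{-n}\int g(x)e^{-\|x\|^2/(2t)}dx
$$
is holomorphic for $\operatorname{Re}t>0$. Its kernel has $L^1$ norm $(|t|/\operatorname{Re}t)^n$. By analytic continuation, $h(t)=P_{t-1}(P_1g)(0)$ for $\operatorname{Re}t>1$. Hence
$$
|h(t)|\le\delta^j\left(\frac{|t-j|}{\operatorname{Re}(t-j)}\right)^n\qquad(j\in\{0,1\},\ \operatorname{Re}t>j).\tag{5}
$$

For $\kappa>0$, the function $h(T+\kappa)/(T+\kappa)^n$ is bounded and holomorphic in $\mathbb H$, and $T+\kappa$ has positive real part. By (F2), $\log|h(T+\kappa)|$ is at most the Poisson integral of its boundary values. Adding $\kappa$ only decreases the ratio in (5). So by (4), these boundary values are at most
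$$
n\log|YW|+\mathbf 1_{|y|>1}\log\delta.
$$
By (2), $\log|YW|=\log|1-Z|+\log|W|-\lambda$. Both $1-Z$ and $-W$ have positive real part, and their product is $1+q$. Apply (F2) to each and let $\kappa\to0$. For real $\xi>0$ with $T(\xi)>0$, this gives
$$
\log|h(T(\xi))|\le n\big[\log(1+q(\xi))-A(\xi)\big]+a(\xi)\log\delta.\tag{6}
$$

Let $0<\eta\le s_0/4$ and $s_-=s-\eta\gamma$. Take $b$ to be a maximizer for $E(s_-)$. By Lemma 1, $q=(b+\zeta(1-a))B$ is $O(\beta^2)$ on $|\zeta|\le r$. By (1), $q'(0)=\beta(1-s_-)$. Also $q(\xi)\ge0$. For $0<\xi\le r/2$, Cauchy's estimates and (3) give
$$
q(\xi)=\beta(1-s_-)\xi+O(\beta^2\xi^2),\qquad A(\xi)=\tfrac2\pi J(b)\xi+O(\beta^2\xi^2),\qquad T(\xi)=s_-+O(\beta\xi).
$$
The bracket in (6) is therefore at most $E(s_-)a(\xi)+C\beta^2\xi^2$. Moreover, $E(s_-)\le E(s)+\pi\beta\eta\gamma/2$.

Take $\xi=c_1\eta$, with $c_1$ a constant so small that $\xi\le r/2$ and $|T(\xi)-s_-|\le\eta\gamma$. Then $0<T(\xi)\le s$. The function $P_{s-T(\xi)}g$ satisfies the same hypotheses as $g$. Applying (6) to it, and using $n\beta^2\asymp n\gamma^2\asymp N$, gives
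$$
\log|P_sg(0)|\le a(\xi)\big[N/2+C\eta N-\log(1/\delta)\big].
$$
Since $a(\xi)\ge c\eta$, it suffices to set $\log(1/\delta)=N/2+C\eta N+C\Lambda/\eta$. Choose $\eta=\min(s_0/4,\sqrt{\Lambda/N})$. ∎

**Proof of the upper bound in Theorem 1.** Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. Take $\delta$ from Lemma 3 with $\Lambda=\log(4/\epsilon)$. Let $\mathcal C\subset L^1$ be the convex set of finite sums $\sum_jw_j\varphi_1(\cdot-u_j)$ with $\|w\|_1\le1/\delta$. By the Hahn–Banach theorem,
$$
\operatorname{dist}_{L^1}(\varphi_s,\mathcal C)=\sup_{\|g\|_\infty\le1}\big\{P_sg(0)-\delta^{-1}\|P_1g\|_\infty\big\}\le\epsilon/4.
$$
Indeed, Lemma 3 applies if $\|P_1g\|_\infty\le\delta$, and the expression is negative otherwise.

Choose a sum within $\epsilon/2$ of $\varphi_s$. The estimator of Section 4.2 then has bias at most $\epsilon/2$ at every point, and its summands are bounded by $1/\delta$. By Hoeffding's inequality,
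$$
\big\lceil8\delta^{-2}\epsilon^{-2}\log(2/p)\big\rceil\tag{7}
$$
queries give error at most $\epsilon$ with probability at least $1-p$. Take $p=1/3$. ∎

**Proof of Theorem 2.** Put $\epsilon'=\epsilon/(2QK)$. When $\mathcal A$ queries $x$, apply the estimator to the indicator of each of the $K$ responses, with accuracy and failure probability both equal to $\epsilon'$. One fresh sample of size (7) serves all $K$ estimates.

Choose a probability vector within $\epsilon'$ of the estimates in every coordinate, or any probability vector if none exists, and answer with a draw from it. With probability at least $1-K\epsilon'$, this vector is within total variation distance $K\epsilon'$ of the true response law. Each answer therefore has total variation error at most $2K\epsilon'=\epsilon/Q$. Couple the $Q$ answers successively. Lemma 3 and (7) give the query count. ∎

## D A Step That the Larger Noise Hides

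**Lemma 4.** *Let $0<\epsilon\le1/20$ and $N\ge C_\epsilon$. There is a radial, $2\sqrt d$-Lipschitz function $g:\mathbb R^d\to[-\epsilon,1+\epsilon]$ such that*
$$
P_sg(0)\ge1-\epsilon,\qquad|P_sg(x)|\le\epsilon\ \text{ for }\|x\|^2\ge d,\qquad\|P_1g\|_\infty\le e^{-N/2+C_\epsilon N^{2/3}}.
$$

*Proof.* Let $b$ be a maximizer for $E(s)$, so that $n\beta^2\asymp N$. Put $\eta=\kappa N^{-1/3}$. We choose $\kappa\ge1$ large in terms of $\epsilon$, and then $N$ large in terms of $\kappa$ and $\epsilon$. In particular, $\eta\le1/2$. Define
$$
s_+=s+\eta\gamma,\qquad E_+=\tfrac\pi2\beta(1-s_+)-(1+\eta)J(b)\ge(1-C\eta)E(s)>0,
$$
$$
H=\exp\big(-n[(1+\eta)A+E_+a]\big).
$$
Then $|H|\le1$ in $\mathbb H$, and $H$ is continuous up to the boundary except at $\pm i$. For $|y|>1$, we have $|H(iy)|=e^{-nE_+}$.

Let $\Gamma$ run from $-i$ to $i$ along the imaginary axis, passing to the right of $0$ on a small semicircle. Near $0$ we have $\operatorname{Re}Z\le(C-b/|\zeta|^2)\operatorname{Re}\zeta$, so $\operatorname{Re}\sigma\le0$ on $\Gamma$. With $\rho=\|x\|^2/2$ and the principal power, set
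$$
g_0(x)=\frac1{2\pi i}\int_\Gamma H\,(1-\sigma)^ne^{\sigma\rho}\,\frac{d\zeta}{\zeta(1+\zeta)}.
$$

*Step 1: $P_1g_0$ is small.* The operator $P_1$ maps $e^{\sigma\rho}$ to $(1-\sigma)^{-n}e^{\sigma\rho/(1-\sigma)}$. By Fubini's theorem,
$$
P_1g_0(x)=\frac1{2\pi i}\int_\Gamma H\,e^{\rho/(Z-1)}\,\frac{d\zeta}{\zeta(1+\zeta)}.
$$
Since $\operatorname{Re}Z<1$, the factor $He^{\rho/(Z-1)}$ is holomorphic in $\mathbb H$ with modulus at most $1$. Close the contour at infinity in $\mathbb H$. The integral over $\Gamma$ is then minus the integral over the two rays $|y|>1$. Hence
$$
\|P_1g_0\|_\infty\le e^{-nE_+}\le e^{-N/2+C\kappa N^{2/3}}.\tag{8}
$$

*Step 2: $g_0$ is close to a smooth step.* Shrinking the semicircle contributes half the residue at $0$:
$$
g_0(x)=\frac12+\frac1{2\pi i}\,\mathrm{p.v.}\!\int_{-1}^1F(y)\,e^{-i(\rho-ns_+)/Y(y)}\frac{dy}{y(1+iy)}.
$$
Here $F(y)=e^{n\Phi(iy)}$, where
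$$
\Phi=\log(1-\sigma)+s_+\sigma-(1+\eta)A-E_+a.
$$
On $|y|<1$ we have $|F|=e^{-n\eta\lambda}$. By Lemma 1 and (1), $\Phi=O(\beta^2)$ on $|\zeta|\le r$. Its Taylor coefficients are real, $\Phi(0)=0$, and the definition of $E_+$ gives $\Phi'(0)=0$. Therefore $\operatorname{Im}\Phi(iy)=O(\beta^2|y|^3)$ near $0$.

Put $M_0=n\eta\beta^2\asymp\kappa N^{2/3}$. For a small constant $r_1$, substitute on $|y|\le r_1$ the odd variable $\xi=b/Y=y/(1+\beta y\ell)$. Uniformly in $\beta\le\beta_0$,
$$
\frac{dy}{y(1+iy)}=(1+O(|\xi|))\frac{d\xi}\xi,\qquad\lambda=\tfrac12\log(1+\beta^2\xi^2).
$$
It follows that
$$
|F-e^{-M_0\xi^2/2}|\le CN|\xi|^3e^{-cM_0\xi^2}.
$$
So replacing $F\,dy/(y(1+iy))$ by $e^{-M_0\xi^2/2}d\xi/\xi$ on this range costs $O(NM_0^{-3/2}+M_0^{-1/2})$.

On $r_1\le|y|<1$ we have $|Y|\le Cb(1+|\ell|)$. Thus $\lambda\ge c\beta^2(1+|\ell|)^{-2}$ and $|F|\le C(1+|\ell|)^2/M_0$. This range contributes $O(1/M_0)$. Extending the Gaussian integral to the whole line also costs $O(1/M_0)$.

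None of these errors depends on $\rho$. Up to a uniform error $O(\kappa^{-3/2}+N^{-1/3})$, which we make at most $\epsilon/2$, the value $g_0(x)$ is
$$
\frac12-\frac1\pi\int_0^\infty e^{-M_0\xi^2/2}\,\frac{\sin(\beta\xi(\rho-ns_+))}\xi\,d\xi=\Pr\big[\rho\le ns_++\sqrt{n\eta}\,G\big],\tag{9}
$$
where $G\sim\mathcal N(0,1)$.

*Step 3: the smaller noise sees the step.* Let $g=P_{1/d}\operatorname{Re}g_0$. It is radial, has the required range, and satisfies the bound in (8). It is $2\sqrt d$-Lipschitz because $\|\nabla P_t\phi\|\le\|\phi\|_\infty/\sqrt t$ for bounded $\phi$.

With $t=s+1/d$, the variable $\|x+\sqrt t\,v\|^2/2$ has mean $ns+\frac12+\frac12\|x\|^2$ and variance $nt^2+t\|x\|^2$. At $x=0$, its mean is below $ns_+$ by $n\eta\gamma-\frac12\ge c\sqrt n\,N^{1/6}$. For $\|x\|^2\ge d$, its mean is above $ns_+$ by at least $\|x\|^2/4$. Chebyshev's inequality, (9) and $d\ge cN$ give both claims about $P_sg$. ∎

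## E Proofs of the Lower Bounds

We may assume that $N$, and hence $d$, is large. For bounded $N$, the lower bound of Theorem 1 follows from $Q_\epsilon\ge1$.

Write $x=(x_1,x')$ with $x'\in\mathbb R^m$ and $m=d-1$. Apply Lemma 4 in dimension $m$ with accuracy $\epsilon'$. Since $mE(s)=N-O(1)$, we obtain $g$ with
$$
\|P_1g\|_\infty\le\delta:=e^{-N/2+C_{\epsilon'}N^{2/3}}.
$$

The first coordinate supplies randomness to a deterministic model. Put $U(x)=2\operatorname{dist}(\omega x_1,\mathbb Z)$, with $\omega=C\sqrt d$. The density of $\omega(x_1+\sqrt t\,v_1)$ modulo $1$ differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2\omega^2t}$. So for $t\in\{s,1\}$ and every $x$, the variable $U(x+\sqrt t\,v)$ is within total variation distance $\min(\delta^2,e^{-d})$ of uniform on $[0,1]$. It is independent of $v'$.

**Proof of the lower bound in Theorem 1.** Let
$$
f^\pm(x)=\mathbf 1\Big\{U(x)\le\frac12\pm\frac{g(x')}{2(1+\epsilon')}\Big\}.
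$$
For $\epsilon'$ small in terms of $\epsilon$ and $N$ large, $f^+_\tau(0)>\frac12+\epsilon$ and $f^-_\tau(0)<\frac12-\epsilon$. An estimator therefore distinguishes the two models with probability at least $2/3$.

At level $1$, every query to either model returns a Bernoulli variable with mean within $\delta$ of $1/2$. By the chain rule, the two laws of a $Q$-query adaptive transcript have Kullback–Leibler divergence at most $CQ\delta^2$. Pinsker's inequality gives $Q\ge c\delta^{-2}$. ∎

**Proof of Theorem 3.** Take $\epsilon'=1/20$ and identify $\theta$ with $(0,\theta)\in\mathbb R^d$. Let $R=C_0\sqrt N$, where $C_0$ is chosen so that $1+C_0^2u/36\ge e^{4u}$ on $[0,E(s_0)]$. By (1), $R\asymp\gamma\sqrt d\asymp(1-\tau)\sqrt d$.

*Construction.* The misclassified points will lie in
$$
D_\theta=\big\{x:\langle x,\theta\rangle\ge R/2,\ \|x-\langle x,\theta\rangle\theta\|\le3\sqrt d\big\}.
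$$
Let $\chi_\theta(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus D_\theta)\}$. With $p_j=\sqrt m\,e_j\in\mathbb R^m$, encode $\theta$ by
$$
\psi_\theta(x')=\frac1{4\sqrt m}\sum_{j=1}^m\theta_j\,g(x'-p_j).
$$
Since $\|\theta\|_1\le\sqrt m$, we have $|\psi_\theta|\le1/2$ and $|P_1\psi_\theta|\le\delta$.

For $|w|\le1/2$, let $\Psi(w,\cdot)$ be the quantile function of the density $1+w(2z-1)$ on $[0,1]$. It solves $\Psi+w(\Psi^2-\Psi)=u$, so it is $2$-Lipschitz in each argument. Define
$$
f_\theta(x)=1+\Psi\big(\psi_\theta(x'),U(x)\big)-3\chi_\theta(x).
$$
This function is $O(\sqrt d)$-Lipschitz and has range in $[-2,2]$. It is at least $1$ outside $D_\theta$ and at most $-1$ where $\chi_\theta=1$.

For noise variance $t\in\{s,1\}$, define the *ideal response* at $x$ to be $1+z$, where $z\in[0,1]$ has density
$$
1+P_t\psi_\theta(x')(2z-1).\tag{10}
$$
Because the density $1+w(2z-1)$ is affine in $w$, the true and ideal responses differ in total variation by at most
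$$
\Pr[x+\sqrt t\,v\in D_\theta]+\min(\delta^2,e^{-d}).\tag{11}
$$

*Property 1.* A response below $1$ at the origin requires $\sqrt t\,\langle v,\theta\rangle\ge R/2$. This has probability at most $0.01$ for large $N$.

*Property 2.* Query each of the $2m$ points $(5\sqrt d,\pm p_j)$ a total of $M$ times. At these points (11) is $O(e^{-d})$, since $|x_1|\le3\sqrt d$ on $D_\theta$. By (10), a response is at least $3/2$ with probability
$$
\tfrac12+\tfrac14P_s\psi_\theta(\pm p_j)+O(e^{-d}).
$$
The function $g$ is radial, and $\|p_j-p_i\|=\|p_j+p_i\|$ for $i\ne j$. The difference between the two probabilities is therefore
$$
\frac{h_0\theta_j}{16\sqrt m}+O(e^{-d}),\qquad h_0=P_sg(0)-P_sg(2p_j)\ge0.9.
$$
Multiply the empirical differences by $16\sqrt m/h_0$ and project onto the unit ball. The result $\hat\theta$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\le Cd^2(1/M+e^{-2d})$.

Fix a constant $c_2\le1/4$ with $c_2R\le\sqrt d/2$. With $M=O(d^2)$, Markov's inequality gives $\|\hat\theta-\theta\|\le c_2$ with probability at least $0.99$. Output $\hat x=R\hat\theta$. On this event, its component along $\theta$ is at least $3R/4$ and its orthogonal component has norm at most $\sqrt d/2$. Hence $\chi_\theta(\hat x+\sqrt t\,v)=1$ whenever $|\langle v,\theta\rangle|\le R/4-1$ and $\|v\|\le2\sqrt d$. For large $N$ this has probability at least $0.99$.

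*Property 3.* If $x\in D_\theta$, the angle between $x'$ and $\theta$ is at most $\phi=\arctan(6\sqrt d/R)$. A cap of angle $\phi\le\pi/2$ on $S^{m-1}$ has normalized measure at most $\sin^{m-1}\phi$. So for fixed $x$ and $d\ge4$,
$$
\Pr_\theta[x\in D_\theta]\le\Big(1+\frac{R^2}{36d}\Big)^{-(d-2)/2}\le e^{-N}.\tag{12}
$$

Put $\pi_\theta(x)=\Pr_v[x+v\in D_\theta]$. Let $x^{(1)},\dots,x^{(Q)}$ be the queries and $x^{(Q+1)}$ the output. Call a transcript *good* if $\sum_{i\le Q+1}\pi_\theta(x^{(i)})\le1/20$.

First answer all queries by independent uniform variables on $[1,2]$. The transcript is then independent of $\theta$. By (12) and Markov's inequality, it fails to be good with probability at most $20(Q+1)e^{-N}$.

Next use ideal responses. Each has Kullback–Leibler divergence at most $\delta^2$ from the uniform law. By the chain rule and Pinsker's inequality, the failure probability increases by at most $\delta\sqrt Q$.

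Finally, couple the true and ideal runs step by step. By (11), given agreement so far, they separate at step $i$ with probability at most $\pi_\theta(x^{(i)})+\delta^2$. Sum this over the steps at which the running total of $\pi_\theta$ is still at most $1/20$. The probability that the ideal run is good and the true run differs from it is thus at most $1/20+Q\delta^2$.

The two runs therefore coincide and are good, except with probability at most
$$
\frac1{20}+Q\delta^2+\delta\sqrt Q+20(Q+1)e^{-N}.
$$
This is at most $0.1$ when $Q\le c\delta^{-2}$ and $N$ is large. In that event all responses are at least $1$, and the output is misclassified with probability at most $\pi_\theta(x^{(Q+1)})\le0.05$.

Rounding down to multiples of $1/2$ preserves the events $f\ge1$, $f\ge3/2$ and $f<0$, keeps values at most $-1$ in that range, and gives the attacker no extra information. So all three properties hold for the rounded models. ∎
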